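# A Duality-Free Convergence Proof of the Proximal Point Method for the Hybrid Total-Variation-Type Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Pang, and Yang proposed a proximal point method (PPM) for minimizing $(\theta/2)\|u-f\|^2+h_1(\Lambda_1u)+h_2(\Lambda_2u)$. We give a short proof of its convergence in their setting of Euclidean spaces and real-valued convex $h_1,h_2$. The proof needs no duality theorem, no subdifferential sum rule, and no prior knowledge that a solution exists. It covers all step sizes with $\|\mu_1\Lambda_1^*\Lambda_1+\mu_2\Lambda_2^*\Lambda_2\|<2\theta$, and this range cannot be enlarged. The range contains the published one when $\theta\ge1$; for $\theta<1$ the published statement is false as printed. For proper lower semicontinuous convex functions that may take the value $+\infty$, the same argument shows that, in this range, the full sequence of iterates converges exactly when a Lagrange multiplier exists.

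## 1. Introduction

A variational method restores an image by balancing closeness to the data against a regularization term. The first-order term of the ROF model [1] keeps edges but creates staircases, while the second-order term of the LLT model [2] treats smooth regions better. To use both, Shi, Pang, and Yang [3] studied the problem

$$\min_u\ \frac{\theta}{2}\|u-f\|^2+h_1(\Lambda_1u)+h_2(\Lambda_2u),\tag{1.1}$$

where $h_1,h_2$ are convex and $\Lambda_1,\Lambda_2$ are linear. Their main result [3, Theorem 3.5] asserts that the primal and dual iterates of an explicit scheme, the PPM, converge, and that the primal limit solves (1.1).

The PPM belongs to a well-studied family. It is a two-block form of the algorithm of Bermúdez and Moreno [4], which Aujol [5] applied to total variation; see also [6]. It is also forward-backward splitting [7] for the dual problem. With the right step sizes, its convergence therefore follows from the closest earlier work, that of Combettes, Dũng, and Vũ [8, Theorem 3.7], [9, Theorem 2.2]. Written out in full, the usual proofs have four stages.

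1. Obtain a Lagrange multiplier, either from Fenchel–Rockafellar duality or from the existence of a minimizer and the subdifferential sum and chain rules.
2. Estimate the decrease of the distance to that multiplier.
3. Deduce that the differences of successive iterates tend to zero.
4. Identify the cluster points and conclude by an argument of Opial's type.

The proof in [3] follows this plan, with the first stage left implicit. A finite-dimensional account of the last three stages is given in [10, Sections 4 and 5]. They can be shortened by Byrne's elementary treatment [11] or by the theory of paracontractions [12], but both take a fixed point as given. Convergence of the primal iterates alone can be proved without a multiplier by working with the dual function; see [13] for the constrained case.

In this paper we remove the first stage. One subgradient inequality shows that the iterates are bounded, and for the hybrid model even this is unnecessary. Of the second stage we keep only nonexpansiveness and its equality case. The last two stages are replaced by one observation: a point of least displacement in the closure of the orbit moves in an arithmetic progression, so it cannot move at all. The multiplier, the minimizer, and the convergence are thus obtained together. From convex analysis we use only the defining property of the proximal mapping and the continuity of a real-valued convex function.

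Several ingredients are classical. The weighted product space appears in [9]. The equality case is the strict nonexpansiveness of [14], a qualitative form of the strong nonexpansiveness of Bruck and Reich [15]. Finding a fixed point by examining the displacement at limit points of an orbit goes back to Cheney and Goldstein [16] and Edelstein [17]. Our contribution is the direct bound on the iterates and its combination with these ideas into a proof without duality. We do not claim the convergence statement as new. Like [3, Section 2], we work in finite dimensions, whereas [8, 9] also treat Hilbert spaces.

Section 2 fixes the notation. Section 3 states the theorem and explains why the step sizes printed in [3] need a correction. Section 4 treats the hybrid model, and Section 5 concludes. The proofs are in the appendices, and Appendix A contains the entire proof of the theorem.

## 2. Notations and Definitions

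Throughout, $X,Y_1,Y_2$ are finite-dimensional real inner product spaces, $\Lambda_i:X\to Y_i$ are linear, $f\in X$, and $\theta,\mu_1,\mu_2>0$. We write $(\cdot,\cdot)$ for inner products, $\|\cdot\|$ for the induced vector and operator norms, and $\Lambda^*$ for the adjoint of $\Lambda$. Let $G$ be a proper, convex, lower semicontinuous (l.s.c.) function on such a space.

**Definition 2.1.** We write $p\in\partial G(v)$ if $G(y)\ge G(v)+(p,y-v)$ for all $y$.

Adding two such inequalities gives *monotonicity*: $(p-q,v-w)\ge0$ whenever $p\in\partial G(v)$ and $q\in\partial G(w)$.

**Definition 2.2.** For $t>0$, $\operatorname{Prox}_tG(x)$ is the unique minimizer of $y\mapsto G(y)+\|y-x\|^2/(2t)$.

**Remark 2.3.** We use two textbook facts [18, Sections 10 and 31]. First, a real-valued convex function on a Euclidean space is continuous. Second, the proximal mapping is well defined, and

$$v=\operatorname{Prox}_1G(x)\iff x-v\in\partial G(v).\tag{2.1}$$

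For the forward implication, compare $v$ with $v+s(y-v)$ and let $s\downarrow0$. For the converse, expand the square. In particular, $G$ has a subgradient somewhere, so it lies above an affine function.

## 3. The Proximal Point Method (PPM)

### 3.1. The Method and Its Convergence

**Algorithm 3.1** (PPM for (1.1)). Take any $u^0\in X$, $d_1^0\in Y_1$, and $d_2^0\in Y_2$. For $n\ge1$, compute

$$\begin{aligned}
d_i^n&=\left(I-\operatorname{Prox}_{1/\mu_i}h_i\right)\left(\Lambda_iu^{n-1}+d_i^{n-1}\right),\qquad i=1,2,\\
u^n&=f-\frac{\mu_1}{\theta}\Lambda_1^*d_1^n-\frac{\mu_2}{\theta}\Lambda_2^*d_2^n.
\end{aligned}\tag{3.1}$$

**Remark 3.2.** This is the iteration derived in [3, (3.11a)–(3.12)] and analyzed in [3, (C.1a)–(C.1c)]. Its rewriting with conjugate functions in [3, (3.13)] omits the scale factors in Moreau's identity. Taken literally, that formula is (3.1) for the functions $\mu_i^2h_i(\cdot/\mu_i)$. The theorem below covers this reading too, with the limit solving the correspondingly rescaled problem.

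**Theorem 3.3.** *Let $h_i:Y_i\to\mathbb R$ be convex for $i=1,2$, and suppose that*

$$\left\|\mu_1\Lambda_1^*\Lambda_1+\mu_2\Lambda_2^*\Lambda_2\right\|<2\theta.\tag{3.2}$$

*This holds in particular if $\mu_i\|\Lambda_i\|^2<\theta$ for $i=1,2$. Then, for all initial values, the sequence $(u^n,d_1^n,d_2^n)$ of Algorithm 3.1 converges to a point $(\bar u,\bar d_1,\bar d_2)$, and $\bar u$ is the unique solution of (1.1).*

The surjectivity of $\Lambda_1$ and $\Lambda_2$, a standing assumption in [3], is not needed.

### 3.2. Sharpness of the Hypotheses

Theorem 3.3 covers every choice of operators and parameters for which its conclusion holds for all data.

**Proposition 3.4.** *Fix $\theta,\mu_1,\mu_2,\Lambda_1,\Lambda_2$ for which (3.2) fails, and let $f=0$. Then there are real-valued convex $h_1,h_2$ and initial values for which $u^n$ does not converge.*

**Remark 3.5.** The condition printed in [3, Theorem 3.5] is $\mu_i\|\Lambda_i\|^2<1/\theta$. For $\theta\ge1$ it implies (3.2), so Theorem 3.3 contains the printed statement. For $\theta<1$ it allows $\Lambda_1=\Lambda_2=I$ and $\mu_1=\mu_2=\theta$, so the printed statement is false by Proposition 3.4. The cause is the factor $-1/\theta$ in [3, (C.3)], which should be $-\theta$. Correcting it gives the condition $\mu_i\|\Lambda_i\|^2<\theta$.

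The functions in [3, (1.8)] are real-valued, but they are also called proper. We therefore record what happens when the value $+\infty$ is allowed.

**Corollary 3.6.** *Let $h_i:Y_i\to\mathbb R\cup\{+\infty\}$ be proper, convex, and l.s.c., and assume (3.2). For any initial values, $(u^n,d_1^n,d_2^n)$ converges if and only if there exist $u,w_1,w_2$ with*

$$w_i\in\partial h_i(\Lambda_iu)\quad(i=1,2),\qquad\theta(u-f)+\Lambda_1^*w_1+\Lambda_2^*w_2=0.\tag{3.3}$$

*In that case the limit of $u^n$ is the unique solution of (1.1).*

Condition (3.3) can fail even if (1.1) has a solution. On $\mathbb R$, take $\Lambda_1=\Lambda_2=I$, let $h_1(v)=-\sqrt v$ for $v\ge0$ and $+\infty$ otherwise, and let $h_2(v)=h_1(-v)$. The only feasible point is $0$, and $\partial h_1(0)$ is empty.

## 4. An Application in Image Restoration

Let $k$ index the pixels, and let $g_k\in[0,1]$ be the values of an edge detector. The discrete hybrid model is

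$$\min_u\ \frac\theta2\|u-f\|^2+\sum_k(1-g_k)\left|(\nabla u)_k\right|+\sum_kg_k\left|(\nabla^2u)_k\right|,\tag{4.1}$$

where $|\cdot|$ is the Euclidean norm. Here $\nabla$ consists of two first differences, each of norm at most $2$, and $\nabla^2$ consists of four products of two such differences. Hence $\|\nabla\|^2\le8$ and $\|\nabla^2\|^2\le64$.

Let $P_r$ be the projection onto the closed ball of radius $r$ about the origin. The dual updates in (3.1) become

$$\begin{aligned}
(d_1^n)_k&=P_{(1-g_k)/\mu_1}\left((\nabla u^{n-1}+d_1^{n-1})_k\right),\\
(d_2^n)_k&=P_{g_k/\mu_2}\left((\nabla^2u^{n-1}+d_2^{n-1})_k\right).
\end{aligned}\tag{4.2}$$

The weights enter through the radii, and not through the update of $u^n$ as in [3, (4.9)]. By Theorem 3.3, the iterates $u^n$ converge to the solution of (4.1) whenever

$$8\mu_1+64\mu_2<2\theta.\tag{4.3}$$

Since (4.2) keeps the dual iterates in fixed balls, Step 2 of Appendix A can be skipped for this model.

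## 5. Concluding Remarks

In finite dimensions and under (3.2), the convergence of the PPM rests on two facts. The iteration brings two points strictly closer unless it translates both by the same vector, and its orbits are bounded when $h_1,h_2$ are real-valued. The existence of a Lagrange multiplier, where the usual proofs begin, is a consequence. Because the argument uses compactness, it gives no rate of convergence.

## Appendices

## A. Proof of Theorem 3.3

*Proof.* Give $Y=Y_1\times Y_2$ the inner product $(p,q)=\sum_i(\mu_i/\theta)(p_i,q_i)$, and set

$$Au=(\Lambda_1u,\Lambda_2u),\qquad h(v)=\frac{h_1(v_1)+h_2(v_2)}{\theta},\qquad B=I-AA^*.$$

Then $A^*p=\sum_i(\mu_i/\theta)\Lambda_i^*p_i$, so (3.2) says that $\|A\|^2<2$. Problem (1.1) is to minimize $F(u)=\frac12\|u-f\|^2+h(Au)$. The components of $\operatorname{Prox}_1h$ are $\operatorname{Prox}_{1/\mu_i}h_i$. Thus, with $d^n=(d_1^n,d_2^n)$, we have for $n\ge1$

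$$u^n=f-A^*d^n,\qquad d^{n+1}=Td^n,\qquad\text{where }Tp=(I-\operatorname{Prox}_1h)(Af+Bp).$$

By (2.1),

$$Tp\in\partial h(Af+Bp-Tp)\qquad\text{for all }p\in Y.\tag{A.1}$$

**Step 1.** *We have $\|Tp-Tq\|\le\|p-q\|$, with equality only if $Tp-Tq=p-q$.*

Put $x=p-q$ and $y=Tp-Tq$. Monotonicity and (A.1) give $(y,Bx-y)\ge0$, so

$$\|y\|^2+\|Bx-y\|^2\le\|Bx\|^2\le\|x\|^2-\left(2-\|A\|^2\right)\|A^*x\|^2.\tag{A.2}$$

Hence $\|y\|\le\|x\|$. Equality forces $y=Bx$ and $A^*x=0$, and therefore $y=x$.

**Step 2.** *The sequence $d^n$ is bounded.*

By Step 1, $\|d^{n-1}-d^n\|$ is nonincreasing for $n\ge2$, so $c^n=Af+B(d^{n-1}-d^n)$ is bounded. With $z^n=A^*d^n$, inclusion (A.1) reads $d^n\in\partial h(c^n-Az^n)$. If $d^n\ne0$, the subgradient inequality tested at $c^n+d^n/\|d^n\|$ gives

$$\|d^n\|+\left[\|z^n\|^2+h(c^n-Az^n)\right]\le h\!\left(c^n+\frac{d^n}{\|d^n\|}\right).\tag{A.3}$$

The right side is bounded because $h$ is continuous. Since $h$ lies above an affine function, the bracket is at least $\|z^n\|^2-C\|z^n\|-C\ge-C^2/4-C$ for a constant $C$. So $d^n$ is bounded.

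**Step 3.** *The sequence $d^n$ converges to a fixed point of $T$.*

The closure $K$ of $\{d^n:n\ge1\}$ is compact, and $T(K)\subset K$ by continuity. Choose $\bar d\in K$ minimizing $\|Tp-p\|$ over $p\in K$. The lengths of the steps $T^{k+1}\bar d-T^k\bar d$ cannot increase, by Step 1, and cannot fall below the first, by minimality. The equality case of Step 1 then shows that all these steps are the same vector:

$$T^k\bar d=\bar d+k\,(T\bar d-\bar d)\qquad(k\ge0).\tag{A.4}$$

As $K$ is bounded, $T\bar d=\bar d$. Hence $\|d^n-\bar d\|$ is nonincreasing for $n\ge1$, by Step 1. Its infimum is $0$ because $\bar d\in K$. Thus $d^n\to\bar d$, and $u^n\to\bar u:=f-A^*\bar d$.

**Step 4.** *The point $\bar u$ is the unique minimizer.*

At $p=\bar d$, inclusion (A.1) reads $\bar d\in\partial h(A\bar u)$. So $h(Au)\ge h(A\bar u)+(f-\bar u,u-\bar u)$ for every $u$. Adding $\frac12\|u-f\|^2$ to both sides gives $F(u)\ge F(\bar u)+\frac12\|u-\bar u\|^2$. ∎

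## B. Proof of Proposition 3.4

*Proof.* Use the notation of Appendix A, and let $\lambda=\|A\|^2\ge2$. Choose $p\neq0$ with $AA^*p=\lambda p$, scaled so that $\mu_i\|p_i\|\le1$ for $i=1,2$. Then $Bp=(1-\lambda)p$ and $A^*p\ne0$.

If $\lambda=2$, take $h_i=\|\cdot\|$. Then $\pm p\in\partial h(0)$, so $\operatorname{Prox}_1h(\pm p)=0$ by (2.1).

If $\lambda>2$, take $h_i=\mu_i\|\cdot\|^2/(2(\lambda-2))$. Then $h=\|\cdot\|^2/(2(\lambda-2))$ on $Y$, so $I-\operatorname{Prox}_1h=I/(\lambda-1)$.

In both cases $T(\pm p)=\mp p$. Starting from $d^0=p$ and $u^0=-A^*p$, we get $u^n=(-1)^{n+1}A^*p$, which does not converge. ∎

## C. Proof of Corollary 3.6

*Proof.* Appendix A uses the finiteness of $h$ only in Step 2. By Definition 2.1, $d\in\partial h(v)$ if and only if $\mu_id_i\in\partial h_i(v_i)$ for $i=1,2$. With $w_i=\mu_id_i$, condition (3.3) therefore says that $u=f-A^*d$ and $d\in\partial h(Au)$. By (2.1), such a pair exists exactly when $T$ has a fixed point $d$.

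If $Td=d$, Step 1 gives $\|d^n-d\|\le\|d^1-d\|$ for $n\ge1$. This replaces Step 2, and Steps 3 and 4 apply unchanged. Conversely, if $d^n$ converges, its limit is a fixed point of the continuous map $T$. ∎
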